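# Exact Stability Conditions for a Partition-Form Game in Two-Echelon Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier and the manufacturers it serves can merge in several ways, and what a merger earns depends on how the other agents are grouped. Wadhwa, Walunj and Kavitha identified the stable arrangements of one supplier and two equally reputed manufacturers, in the limit where the product is essential and the customers switch freely. We solve their linear-demand game exactly, for arbitrary reputations, essentialness and customer loyalty. We assume that the manufacturers have positive fixed costs, that each market is large enough to be served on its own, and that quoted prices keep the linear demands nonnegative. Only the grand coalition or a vertical merger can be stable, and one explicit inequality decides whether a stable arrangement exists.

For equal reputations and a sufficiently essential product, the earlier conclusions hold as soon as the cross-linking factor exceeds $1/2$, and this constant is sharp. In the earlier limiting regime, any fixed difference in reputation removes the instability found there. In that regime we also find all stable partitions for any number of manufacturers, provided one has the strictly best reputation and switching customers divide equally among rivals.

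## 1 Introduction

Firms in a supply chain (SC) can cooperate within an echelon or across echelons. Either kind of cooperation changes the prices that the other firms face. The worth of a coalition therefore depends on the whole partition of the agents, and the natural model is a partition form game.

Wadhwa, Walunj and Kavitha (2024), cited below as [WWK], built such a game for one supplier and two manufacturers with market sizes $d_1\ge d_2$. It has an essentialness factor $\gamma$ and a cross-linking factor $\varepsilon$, which measures the willingness of customers to switch. Their main result (Theorem 3 there) assumes equal reputations, $\varepsilon$ above an unspecified threshold, and $\gamma$ above a threshold that depends on $\varepsilon$. It states that no partition is stable if $d_1<(\sqrt2+1)d_2$. If $d_1>(\sqrt2+1)d_2$, only the merger of the supplier with the larger manufacturer is stable. They call this the essential and substitutable-manufacturer (ESM) regime, and leave luxury goods and loyal customers open.

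This paper removes these restrictions. All results are under assumptions A.1–A.3 of Section 2, which cover tie-breaking, sufficient market size and nonnegative demand.

- Theorem 1 gives all stable partitions and payoffs for two manufacturers, for all $\varepsilon,\gamma\in[0,1)$ and arbitrary reputations. No limit is taken.
- Theorem 2 reduces this to a few explicit inequalities when the reputations are equal. Corollary 1 shows that the theorem of [WWK] holds for all $\varepsilon\ge\varepsilon_0$, for any $\varepsilon_0>1/2$, with a single threshold on $\gamma$. The constant $1/2$ cannot be lowered.
- Theorem 3 treats the ESM regime with arbitrary reputations. A relative reputation gap of $3(1-\varepsilon)$ already makes the merger with the better reputed manufacturer the only stable outcome, however small its market is.
- Theorem 4 treats $n$ manufacturers in the ESM regime, when the best reputation is unique and switching customers divide equally among rivals. The supplier merges with all manufacturers but one, and the excluded one is a smallest among the less reputed.

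Sections 2 and 3 give the model and the stability notion. Section 4 computes the worths, and Sections 5 and 6 contain the stability results. The longer proofs are in the Appendix.

**Literature Survey:** The closest work after [WWK] is by Wadhwa and Kavitha (2025, 2026). They compute the worths in the vertical partition for general parameters, in a variant of the model with price caps. They also observe that the leader may hold its rival at break-even, an effect that drives our Theorems 3 and 4. They do not decide stability, and the 2026 paper lists stability in general settings as an open problem. The arXiv source file of [WWK] contains unprinted draft passages on the limit $(\varepsilon,\gamma)\to(0,1)$ and on a demand model with many manufacturers.

Pricing by a supplier that competes with its own buyer is studied by Chiang et al. (2003) and Arya et al. (2007). Nagarajan and Sošić (2007) study farsighted stability of pricing coalitions within one echelon. Partition form games are due to Thrall and Lucas (1963), and our stability notion follows Aumann and Drèze (1974). The counting step in Theorem 1 is the three-player form of the balancedness argument of Bondareva (1963) and Shapley (1967).

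## 2 Model

We use the model of [WWK]. Throughout, $j$ denotes the manufacturer other than $i$, and $x^+=\max\{x,0\}$.

### 2.1 Coalitions and Partitions

The agents are a supplier $S$ and manufacturers $M_1,M_2$. Write $\mathbb G=\{S,M_1,M_2\}$, $\mathbb M=\{M_1,M_2\}$ and $\mathbb V_i=\{S,M_i\}$. There are five partitions:

- the grand coalition (GC) partition $\mathbb P_G=\{\mathbb G\}$;
- the horizontal cooperation (HC) partition $\mathbb P_H=\{\{S\},\mathbb M\}$;
- the two vertical cooperation (VC) partitions $\mathbb P_{V_i}=\{\mathbb V_i,\{M_j\}\}$;
- the all-alone (ALC) partition $\mathbb P_A$, made of singletons.

### 2.2 Market Segmentation

Separate manufacturers that quote prices $p_1,p_2\ge0$ attract the demands $D_1^+,D_2^+$, where
$$D_i=d_i-\alpha_ip_i+\varepsilon\alpha_jp_j,\qquad \alpha_i=\tilde\alpha_i(1-\gamma).$$
Here $d_i,\tilde\alpha_i>0$ and $\varepsilon,\gamma\in[0,1)$. A smaller $\tilde\alpha_i$ means a better reputation. We label the manufacturers so that $\rho:=\tilde\alpha_1/\tilde\alpha_2\le1$. A manufacturer that does not operate enters its rival's demand with price $0$. Merged manufacturers quote one price $p$ and attract $(d-\alpha_1p)^+$, where $d=d_1+d_2$.

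### 2.3 Costs, Actions and the Utilities

The unit costs are $C_S,C_1,C_2\ge0$. The fixed costs are $O_S\ge0$ and $O_1,O_2>0$. Merged manufacturers use the smaller unit cost and the smaller fixed cost $O_M=\min\{O_1,O_2\}$. A coalition of the supplier and manufacturers bears the costs of both echelons.

The supplier's coalition moves first. It quotes one wholesale price $q\ge0$ to all outside manufacturers, and a retail price if it contains a manufacturer. The other coalitions then choose their retail prices simultaneously. The utility of a coalition is its sales revenue less its purchases and costs. Any coalition may decline to operate and receive $0$. Put
$$c_i=C_S+C_i,\qquad e_i=d_i-\alpha_ic_i,\qquad \theta_i=\sqrt{\alpha_iO_i}.$$

**A.1** A coalition that is indifferent about operating does operate. In ALC, the followers play the equilibrium in which both operate whenever it exists. If the supplier is indifferent between such an outcome and another one, it chooses the former.

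**A.2** For $i=1,2$, we have $e_i>\max\{4\theta_i,\sqrt{8\alpha_iO_S}\}$.

**A.3** The leader quotes only prices at which its own linear demand is nonnegative after the followers respond.

A.1 contains the tie rule of [WWK] and selects the equilibrium used there. A.2 is their operating condition, applied to each manufacturer separately. It holds automatically for $\gamma$ near $1$.

Some condition like A.3 is unavoidable. Without it, for $\varepsilon>0$, the coalition $\mathbb V_i$ could let $p_i\to\infty$ and earn an unbounded wholesale profit from its rival's inflated demand. The computation in [WWK] avoids this by dropping the positive part, and its solution satisfies A.3.

## 3 Partition Form Games

The worth $w_{\mathbb C}^{\mathbb P}$ of $\mathbb C\in\mathbb P$ is its utility at the Stackelberg equilibrium under $\mathbb P$. The *total worth* of $\mathbb P$ is the sum of these worths. Write $x(\mathbb C)=\sum_{k\in\mathbb C}x_k$. A *configuration* is a pair $(\mathbb P,x)$ with $x(\mathbb C)=w^{\mathbb P}_{\mathbb C}$ for all $\mathbb C\in\mathbb P$.

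**Definition 1.** The pessimal worth of $\mathbb C$ is $w^{pa}_{\mathbb C}=\min_{\mathbb P'\ni\mathbb C}w_{\mathbb C}^{\mathbb P'}$. A coalition $\mathbb C\notin\mathbb P$ *blocks* $(\mathbb P,x)$ if $w^{pa}_{\mathbb C}>x(\mathbb C)$. A configuration is *stable* if no coalition blocks it. A partition is *stable* if it belongs to a stable configuration.

Coalitions in $\mathbb P$ always receive at least their pessimal worth. So a configuration is stable exactly when $x(\mathbb C)\ge w^{pa}_{\mathbb C}$ for every coalition $\mathbb C$.

## 4 Two Manufacturer SC

We use the notation
$$h=1-\varepsilon,\quad \delta=1-\varepsilon^2,\quad \lambda=2-\varepsilon^2,\quad \kappa=\varepsilon(1+\rho),$$
$$g_i=e_i+\varepsilon\alpha_jc_j,\qquad E_i=g_i+\varepsilon g_j .$$
Thus $g_i$ is the demand of $M_i$ when both products are sold at cost. Note that $\lambda=1+\delta$ and $E_i-\varepsilon E_j=\delta g_i$.

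### 4.1 GC and HC Partitions

Let $e_M=d-\alpha_1\min\{c_1,c_2\}$. Since $e_M>e_i$, the merged manufacturer also satisfies A.2. Let $G$ be the worth of $\mathbb G$, and let $H$ and $s_H$ be the worths of $\mathbb M$ and $\{S\}$ in HC. The single-manufacturer results [WWK, Theorems 1 and 2] give
$$G=\frac{e_M^2}{4\alpha_1}-O_S-O_M,\qquad H=\frac{e_M^2}{16\alpha_1}-O_M,\qquad s_H=\frac{e_M^2}{8\alpha_1}-O_S .$$
In particular, $G>H+s_H$.

### 4.2 VC Partition

Let $V_i$ and $m_j$ be the worths of $\mathbb V_i$ and $\{M_j\}$ in $\mathbb P_{V_i}$, and let $T_i=V_i+m_j$. Define
$$Q=\rho\lambda-\frac{\kappa^2}{4},\qquad N_1=\rho E_2-\frac{\kappa E_1}{2},\qquad N_2=N_1+\delta\rho E_2 .$$

**Lemma 1.** *Assume A.1–A.3. If $Q\le0$, then $N_1<N_2<0$. Let $\tau_i=N_i/(2Q)$ if $N_i>0$, and $\tau_i=0$ otherwise. Put $t_1=\max\{\theta_2,\tau_1\}$ and $t_2=\tau_2$. Each VC partition has a unique equilibrium, and*
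$$V_1=\frac{E_1^2/4+N_1t_1-Qt_1^2}{\alpha_1\delta}-O_S-O_1,\qquad m_2=\frac{t_1^2-\theta_2^2}{\alpha_2},$$
$$V_2=\frac{E_1^2/4+N_2t_2-Qt_2^2}{\alpha_1\delta\lambda}-O_S-O_2,\qquad m_1=\frac{(E_1-\kappa t_2)^2}{4\lambda^2\alpha_1}-O_1 .$$

Here $t_i$ is the demand of $M_2$ in $\mathbb P_{V_i}$. When $N_1\le0$, the outside manufacturer $M_2$ earns exactly zero.

### 4.3 ALC Partition

Let $s,a_1,a_2$ be the worths of $S,M_1,M_2$ in ALC. For a wholesale margin $y=q-C_S$, define
$$D_i(y)=\frac{2g_i+\varepsilon g_j-(\lambda\alpha_i-\varepsilon\alpha_j)y}{4-\varepsilon^2},\qquad 
\pi(y)=y\,\frac{g_1+g_2-h(\alpha_1+\alpha_2)y}{2-\varepsilon}.$$
Then $\pi(y)=y\,(D_1(y)+D_2(y))$. Let $\bar y$ be the largest $y$ with $D_i(y)\ge\theta_i$ for both $i$, and put
$$y^*=\min\Big\{\bar y,\ \frac{g_1+g_2}{2h(\alpha_1+\alpha_2)}\Big\}.$$

**Lemma 2.** *Assume A.1–A.3. Then*
$$s=\max\Big\{\pi(y^*),\ \frac{e_1^2}{8\alpha_1},\ \frac{e_2^2}{8\alpha_2}\Big\}-O_S .$$
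*If $\pi(y^*)$ attains the maximum, both manufacturers operate and $a_i=(D_i(y^*)^2-\theta_i^2)/\alpha_i$. Otherwise a unique index $i$ attains it. In that case only $M_i$ operates, $a_i=e_i^2/(16\alpha_i)-O_i$, and $a_j=0$.*

**Lemma 3.** *Assume A.1–A.3. Then $V_i\ge s+a_i$ for both $i$, and at least one of the two inequalities is strict.*

## 5 Stability Results

### 5.1 Arbitrary Parameters

The pessimal worths of the single agents are $\underline m_i=\min\{m_i,a_i\}$ and $\underline s=\min\{s,s_H\}$. Every larger coalition occurs in only one partition. Define
$$\Lambda=\frac{V_1+V_2+H}{2},\qquad L=\max\{G,\ V_1+\underline m_2,\ V_2+\underline m_1,\ \Lambda\}.$$
Section 4 gives all of these in closed form.

**Theorem 1 [All regimes].** *Assume A.1–A.3, and let $\varepsilon,\gamma\in[0,1)$ and the reputations be arbitrary.*

*(i) The ALC and HC partitions are never stable.*

*(ii) The GC partition is stable if and only if $G\ge L$. The partition $\mathbb P_{V_i}$ is stable if and only if $T_i\ge L$.*

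*(iii) A stable partition exists if and only if*
$$2\max\{G,T_1,T_2\}\ \ge\ V_1+V_2+H .$$
*In that case, any of $\mathbb P_G,\mathbb P_{V_1},\mathbb P_{V_2}$ with the largest total worth is stable.*

*(iv) For a stable partition with total worth $W$, a configuration is stable if and only if*
$$\underline m_i\le x_i\le W-V_j\quad(i=1,2),\qquad \underline s\le x_S\le W-H. \tag{1}$$

*Proof.* By Lemma 3, some $\mathbb V_i$ blocks ALC. Since $G>H+s_H$, the coalition $\mathbb G$ blocks HC. This proves (i).

Consider a configuration with total worth $W$. The constraint of a two-agent coalition is an upper bound on the payoff of the third agent. Hence stability is equivalent to (1) together with $W\ge G$, which proves (iv).

Now (1) implies $W\ge V_j+\underline m_i$ for both $i$. Adding its three upper bounds gives $W\le3W-2\Lambda$. So stability requires $W\ge L$.

Conversely, suppose $W\ge L$. The three intervals in (1) are nonempty, since $W\ge V_j+\underline m_i$ and $W\ge G>H+\underline s$. Lemma 3 gives
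$$\underline s+\underline m_i\le V_i . \tag{2}$$

For GC, the lower ends of the intervals sum to at most $V_1+\underline m_2\le W$. The upper ends sum to $3W-2\Lambda\ge W$. So (1) has a solution with sum $W$.

For $\mathbb P_{V_i}$, we must take $x_j=m_j=W-V_i$, which lies in its interval. It remains to divide $V_i$ between $S$ and $M_i$. Their lower ends sum to at most $V_i$, by (2). Their upper ends sum to $2W-V_j-H\ge V_i$. So a division exists, and (ii) follows.

Finally, $T_i\ge V_i+\underline m_j$. Hence $\max\{G,T_1,T_2\}$ is at least each of the first three terms in $L$, and (iii) follows from (ii). ∎

### 5.2 Equal Reputations

Let $\alpha_1=\alpha_2=\alpha$, and label the manufacturers so that $g_1\ge g_2$. With $O_+=\max\{O_1,O_2\}$, define
$$K=2g_1^2-e_M^2-16\alpha O_+,$$
$$\Gamma=\frac{4(g_1^2+2\varepsilon g_1g_2+g_2^2)}{1-\varepsilon^2}-g_2^2-4e_M^2-16\alpha O_+ .$$

**Theorem 2 [Equal reputations].** *Assume A.1–A.3 and equal reputations. For all $\varepsilon,\gamma\in[0,1)$:*

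*(i) $\mathbb P_{V_1}$ is stable if and only if $K\ge0$ and $\Gamma\ge0$.*

*(ii) $\mathbb P_{V_2}$ is stable if and only if $\mathbb P_{V_1}$ is stable and $g_1=g_2$.*

*(iii) $\mathbb P_G$ is stable if and only if $\Gamma\le\min\{K/2,\ 16\alpha(m_2-a_2)^+\}$.*

*(iv) No partition is stable if and only if $K<\min\{0,2\Gamma\}$.*

**Corollary 1.** *Assume A.1, A.3 and equal reputations. Fix the costs, the market sizes $d_1\ge d_2$, and $\varepsilon_0\in(1/2,1)$. There is one $\bar\gamma<1$ such that the following hold for all $\varepsilon\in[\varepsilon_0,1)$ and $\gamma\in(\bar\gamma,1)$.*

*(i) If $d_1<(\sqrt2+1)d_2$, no partition is stable.*

*(ii) If $d_1>(\sqrt2+1)d_2$, only $\mathbb P_{V_1}$ is stable. Its stable configurations are exactly those with $H-m_2\le x_1\le T_1-V_2$.*

*The constant $1/2$ is sharp: if $d_1=d_2$ and $\varepsilon<1/2$, then GC is stable for all $\gamma$ near $1$.*

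**Remarks:** Theorem 2 answers the two questions left open in [WWK].

For fully loyal customers ($\varepsilon=0$), we have $e_M\ge g_1+g_2$. This gives $\Gamma<0$ and $2\Gamma<K$, so GC is the only stable partition at every $\gamma$ allowed by A.2.

For non-essential goods, even identical manufacturers can admit a stable merger. Take $d_i=10$, $\alpha=1$, $c_i=8$, $\varepsilon=0.9$, and all fixed costs equal to $0.1$. Then A.2 holds, $K=23.68$ and $\Gamma>0$, so both VC partitions are stable.

### 5.3 ESM Regime with Arbitrary Reputations

In this regime, market size and reputation combine into one index:
$$\sigma=\frac{d_1}{d_1+d_2}+\frac{1-\tilde\alpha_1/\tilde\alpha_2}{4(1-\varepsilon)} .$$

**Theorem 3 [ESM regime].** *Assume A.1 and A.3. For every $\eta>0$ there is $\bar\varepsilon<1$, depending only on $\eta$, with the following property. Take any $\varepsilon\in(\bar\varepsilon,1)$, and any market sizes, costs and reputations $\tilde\alpha_1\le\tilde\alpha_2$. Then, for all $\gamma$ sufficiently close to $1$:*

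*(i) if $\sigma>1/\sqrt2+\eta$, only $\mathbb P_{V_1}$ is stable;*

*(ii) if $1-1/\sqrt2+\eta<\sigma<1/\sqrt2-\eta$, no partition is stable;*

*(iii) if $\sigma<1-1/\sqrt2-\eta$, only $\mathbb P_{V_2}$ is stable.*

**Remarks:** For equal reputations, $\sigma>1/\sqrt2$ is the condition $d_1>(\sqrt2+1)d_2$ of [WWK]. If instead $1-\rho\ge3(1-\varepsilon)$, then $\sigma>3/4$, and case (i) applies for all market sizes. So the instability found in [WWK] requires reputations that agree to within order $1-\varepsilon$. For any fixed gap and $\varepsilon$ near $1$, reputation alone determines the supplier's partner.

## 6 SC with Many Manufacturers

Now let the manufacturers be $M_1,\dots,M_n$, with $n\ge2$. Call a coalition that contains a manufacturer a *selling unit*. As before, a unit $\mathbb C$ has the sum $d_{\mathbb C}$ of its manufacturers' market sizes, and the smallest of their sensitivities, unit costs and fixed costs.

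With $k\ge2$ units, we let switching customers divide equally among the rivals:
$$D_{\mathbb C}=d_{\mathbb C}-\alpha_{\mathbb C}p_{\mathbb C}+\frac{\varepsilon}{k-1}\sum_{\mathbb C'\ne\mathbb C}\alpha_{\mathbb C'}p_{\mathbb C'} .$$
With one unit there is no cross term. For $k\le2$ this is the model of Section 2, and Section 4 gives the worths.

For $k\ge3$, we require only that the worths be nonnegative, and that they be the utilities at some action profile where every operating unit has $D_{\mathbb C}\ge0$. Any Stackelberg equilibrium satisfying A.3 has these properties, so the choice of equilibrium does not matter.

Let $\mathbb G_{-l}$ consist of all agents except $M_l$, and let $\mathbb P_l=\{\mathbb G_{-l},\{M_l\}\}$. Let $w_l$ be the worth of $\mathbb G_{-l}$ in $\mathbb P_l$, which is given by Lemma 1.

**Theorem 4 [Many manufacturers].** *Assume A.1 and A.3, and suppose $\tilde\alpha_1<\tilde\alpha_l$ for all $l\ge2$. There is $\bar\varepsilon<1$ such that the following holds for every $\varepsilon\in(\bar\varepsilon,1)$ and all $\gamma$ sufficiently close to $1$.*

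*The stable partitions are exactly the $\mathbb P_l$ for which $l$ maximises $w_l$ over $\{2,\dots,n\}$. Each such $M_l$ has the smallest market among $M_2,\dots,M_n$, and earns exactly zero. In particular, a stable partition exists, and it is unique if that smallest market is unique.*

**Remarks:** The merged firm needs a rival, because customers who reject the rival's high price return to it. One rival is better than several, and the best rival to keep is the one with the smallest dedicated market.

## 7 Conclusions

Under A.1–A.3, the two-manufacturer game has an exact solution. A stable partition exists precisely when the best total among the grand coalition and the vertical partitions covers half the sum of the three pair worths. In the ESM regime, instability occurs only for nearly equal reputations. A unique best reputation restores stability there for any number of manufacturers.

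We have not treated markets too small for A.2, or the price-capped variant of Wadhwa and Kavitha. For $n\ge3$, ties for the best reputation and parameters outside the ESM regime remain open.

## References

Arya, A., Mittendorf, B., and Sappington, D. (2007). The bright side of supplier encroachment. *Marketing Science*, 26:651–659.

Aumann, R. J. and Drèze, J. H. (1974). Cooperative games with coalition structures. *International Journal of Game Theory*, 3:217–237.

Bondareva, O. N. (1963). Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki*, 10:119–139.

Chiang, W. K., Chhajed, D., and Hess, J. D. (2003). Direct marketing, indirect profits: A strategic analysis of dual-channel supply-chain design. *Management Science*, 49:1–20.

Nagarajan, M. and Sošić, G. (2007). Stable farsighted coalitions in competitive markets. *Management Science*, 53:29–45.

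Shapley, L. S. (1967). On balanced sets and cores. *Naval Research Logistics Quarterly*, 14:453–460.

Thrall, R. M. and Lucas, W. F. (1963). $n$-person games in partition function form. *Naval Research Logistics Quarterly*, 10:281–298.

Wadhwa, G. and Kavitha, V. (2025). What should the encroaching supplier do in markets with some loyal customers? A Stackelberg game approach. arXiv:2504.09591.

Wadhwa, G. and Kavitha, V. (2026). What should the encroaching supplier do?: A Stackelberg game approach. arXiv:2607.22846.

[WWK] Wadhwa, G., Walunj, T. S., and Kavitha, V. (2024). Partition-form cooperative games in two-echelon supply chains. In *Proceedings of ICORES*, 158–170. arXiv:2401.04939.

## APPENDIX

Put $z_i=\alpha_i(p_i-c_i)$ and $y=q-C_S$. When both manufacturers operate,
$$D_i=g_i-z_i+\varepsilon z_j,\qquad\text{equivalently}\qquad \delta z_i=E_i-D_i-\varepsilon D_j .$$
A follower $M_j$ maximises $(z_j/\alpha_j-y)D_j^+-O_j$. As in [WWK, Lemma 4], its best operating price gives
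$$D_j=z_j-\alpha_jy=\tfrac12(g_j+\varepsilon z_i-\alpha_jy). \tag{3}$$
It operates exactly when this quantity is at least $\theta_j$, and it then earns $(D_j^2-\theta_j^2)/\alpha_j$. If $M_i$ does not operate, replace $g_j+\varepsilon z_i$ by $e_j$.

### A. Proofs of the Lemmas

**Proof of Lemma 1.** When $M_j$ operates, the profit of $\mathbb V_i$ before fixed costs is
$$F_i=\frac{z_iD_i}{\alpha_i}+yD_j=\frac{z_1D_1}{\alpha_1}+\frac{z_2D_2}{\alpha_2}-\frac{D_j^2}{\alpha_j}. \tag{4}$$

*Step 1: both coalitions operate.* Choose $z_i=e_i/2$ and $\alpha_jy=e_j/2$. Then $D_j\ge e_j/4>\theta_j$ and $D_i\ge e_i/2$. Hence
$$V_i\ge\frac{e_i^2}{4\alpha_i}+\frac{e_j^2}{8\alpha_j}-O_S-O_i . \tag{5}$$
The right side is positive by A.2. It also exceeds $e_i^2/(4\alpha_i)-O_S-O_i$, the most that $\mathbb V_i$ can earn by operating without $M_j$. So both operate.

*Step 2: demands as variables.* The map $(z_i,y)\mapsto(D_i,D_j)$ is an affine bijection of $\mathbb R^2$. Writing $t=D_2$, we obtain
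$$\alpha_1\delta F_1=E_1D_1+\rho E_2t-D_1^2-\rho\lambda t^2-\kappa D_1t,$$
$$\alpha_1\delta F_2=E_1D_1+\rho E_2t-\lambda D_1^2-\rho t^2-\kappa D_1t .$$
We maximise $F_i$ subject to $D_i\ge0$ and $D_j\ge\theta_j$, ignoring for now that prices are nonnegative. A maximum exists, because $F_i\to-\infty$ at infinity in the quadrant. It is positive by Step 1.

We claim that every maximiser has $z_i\ge0$ and $y\ge0$, so its prices are allowed. By (3),
$$D_i=g_i+\tfrac12(\varepsilon g_j-\lambda z_i+\varepsilon\alpha_jy).$$

- If $z_i<0$ and $y<0$, then $F_i<0$.
- If $y<0\le z_i$, raise $y$ to $0$. Then $D_i$ does not fall, $D_j\ge g_j/2>\theta_j$, and the negative term $yD_j$ disappears.
- If $z_i<0\le y$, raise $z_i$ to $0$. Then $D_i$ stays positive, $D_j$ does not fall, and the negative term $z_iD_i/\alpha_i$ disappears.

So no such point is a maximiser.

*Step 3: the lower bound on $D_1$ is slack at every maximiser.* Recall that $\kappa\le2\varepsilon$.

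For $F_1$, the best $t$ on the edge $D_1=0$ is $\max\{\theta_2,E_2/(2\lambda)\}\le E_2/2$. At that point,
$$\alpha_1\delta\,\partial F_1/\partial D_1=E_1-\kappa t\ge E_1-\varepsilon E_2=\delta g_1>0 .$$

For $F_2$, the best $t$ on the edge $D_1=\theta_1$ is $(E_2/2-\kappa\theta_1/(2\rho))^+$. This is at most $E_2/2-\varepsilon\theta_1$, because $\kappa/(2\rho)\ge\varepsilon$ and $E_2>2\varepsilon\theta_1$. At that point,
$$\alpha_1\delta\,\partial F_2/\partial D_1=E_1-2\lambda\theta_1-\kappa t\ge\delta(g_1-4\theta_1)>0 .$$

Hence $\partial F_i/\partial D_1=0$ at every maximiser of $F_i$.

*Step 4: the remaining variable.* Step 3 gives $D_1=(E_1-\kappa t)/2$ for $F_1$, and $D_1=(E_1-\kappa t)/(2\lambda)$ for $F_2$. Substitution gives
$$\alpha_1\delta F_1=\tfrac14E_1^2+N_1t-Qt^2,\qquad \alpha_1\delta\lambda F_2=\tfrac14E_1^2+N_2t-Qt^2 .$$
The bound on $D_1$ is slack. So $t$ is a local maximiser of the relevant quadratic, on $[\theta_2,\infty)$ for $F_1$ and on $[0,\infty)$ for $F_2$.

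If $Q>0$, this forces $t=t_i$. If $Q\le0$, then $\kappa>0$ and $\rho\lambda\le\kappa^2/4\le\kappa\varepsilon/2$. Therefore
$$N_1<N_2=\rho\lambda E_2-\tfrac12\kappa E_1\le-\tfrac12\kappa\delta g_1<0 .$$
The quadratic is then strictly convex, or affine and decreasing. Only the left endpoint can be a local maximiser, so again $t=t_i$. The formulas now follow from (3) and (4). ∎

**Proof of Lemma 2.** The supplier earns nothing from $y<0$, so let $y\ge0$.

An equilibrium in which both followers operate solves (3) for both indices. Its demands are therefore $D_i(y)$, and it exists exactly when $D_i(y)\ge\theta_i$ for both $i$. These inequalities are affine in $y$. They hold strictly at $y=0$, since $D_i(0)\ge g_i/2$, and their sum fails for large $y$. So this equilibrium exists exactly for $y\in[0,\bar y]$. On that interval the supplier's gross profit is $\pi(y)$, which is maximised at $y^*$.

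Now let $y>\bar y$. Call $M_i$ *viable* if $e_i-\alpha_iy\ge2\theta_i$, that is, if it would operate alone. Suppose $M_i$ is viable and $M_j$ would operate against $M_i$'s stand-alone price. Alternating best responses then give nondecreasing prices at which both operate. By (3), each response is a contraction with factor $\varepsilon/2$ in the variables $z$. The prices therefore converge to an equilibrium in which both operate, contradicting $y>\bar y$.

Hence at most one manufacturer is viable when $y>\bar y$, and exactly the viable manufacturers operate. The supplier's gross profit is then $0$ or $y(e_i-\alpha_iy)/2$.

The latter expression has its maximum $e_i^2/(8\alpha_i)$ at $y_i=e_i/(2\alpha_i)$, where $M_i$ is viable by A.2. If $y_i>\bar y$, the supplier can attain this value. If $y_i\le\bar y$, then (3) gives $D_i(y_i)\ge e_i/4$, so $\pi(y^*)\ge\pi(y_i)\ge e_i^2/(8\alpha_i)$. This proves the formula for $s$, which is positive by A.2.

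Finally, $y_1$ and $y_2$ cannot both exceed $\bar y$, since both manufacturers are viable at the smaller of the two. This gives the uniqueness of $i$. The formulas for $a_i$ follow from (3). ∎

**Proof of Lemma 3.** Suppose only $M_i$ operates in ALC. Then
$$s+a_i=\frac{3e_i^2}{16\alpha_i}-O_S-O_i,\qquad s+a_j=\frac{e_i^2}{8\alpha_i}-O_S .$$
By (5) and A.2, these are strictly smaller than $V_i$ and $V_j$ respectively.

Suppose both operate, with demand vector $D$. Then $D$ is feasible in both maximisation problems of Lemma 1. By (4),
$$s+a_i=F_i(D)-O_S-O_i\le V_i .$$
If equality held for both $i$, Step 3 would give $\partial F_1/\partial D_1=\partial F_2/\partial D_1=0$ at $D$. But by (4), these two derivatives differ by $2D_1/\alpha_1>0$. ∎

### B. Equal Reputations

**Proof of Theorem 2.** With $\rho=1$ we have $Q=2\delta$, $N_1=\delta g_2$ and $t_1=g_2/4$. Put $\Pi=(g_1^2+2\varepsilon g_1g_2+g_2^2)/(4\alpha\delta)$. Lemma 1, applied with each labelling, gives
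$$V_i=\Pi-\frac{g_j^2}{8\alpha}-O_S-O_i,\qquad m_j=\frac{g_j^2}{16\alpha}-O_j . \tag{6}$$
Consequently,
$$T_1-G=\frac{\Gamma}{16\alpha},\qquad T_1-\Lambda=\frac{K}{32\alpha},\qquad T_1-T_2=\frac{g_1^2-g_2^2}{16\alpha}. \tag{7}$$

We claim that
$$\underline m_2\ \ge\ \xi:=T_2-V_1=\frac{2g_2^2-g_1^2}{16\alpha}-O_2,\quad\text{strictly if }g_1>g_2. \tag{8}$$
The corresponding inequality for $m_2$ follows from (6). The one for $a_2$ is immediate if $\xi<0$. So suppose $\xi\ge0$, which forces $g_1<\sqrt2\,g_2$.

At the unconstrained maximiser $y^\circ=(g_1+g_2)/(4h\alpha)$ of $\pi$,
$$D_i(y^\circ)=\frac{6g_i-2g_j+\varepsilon(3g_j-g_i)}{4(4-\varepsilon^2)}\ge\frac{3g_i-g_j}{8}>0 .$$
Thus $D_1(y^\circ)\ge g_1/4>\theta_1$. Also,
$$D_2(y^\circ)^2-\theta_2^2-\alpha\xi\ \ge\ \frac{(3g_2-g_1)^2}{64}-\frac{2g_2^2-g_1^2}{16}=\frac{(5g_1-g_2)(g_1-g_2)}{64}\ge0 .$$
Hence $y^*=y^\circ$. Moreover,
$$\pi(y^\circ)=\frac{(g_1+g_2)^2}{8\alpha h(2-\varepsilon)}\ge\frac{(g_1+g_2)^2}{16\alpha}>\frac{g_1^2}{8\alpha}\ge\max_i\frac{e_i^2}{8\alpha}.$$
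By Lemma 2, $a_2=(D_2(y^\circ)^2-\theta_2^2)/\alpha$, and (8) follows.

By (8), $V_2+\underline m_1\le T_2\le V_1+\underline m_2$. So $L=\max\{G,\ V_1+\underline m_2,\ \Lambda\}$, and $T_2<L$ when $g_1>g_2$. Since $T_1-(V_1+\underline m_2)=(m_2-a_2)^+$, all four statements follow from (7) and Theorem 1. ∎

**Proof of Corollary 1.** Let $\gamma\to1$. Then A.2 eventually holds, and $g_i\to d_i$ and $e_M\to d$ uniformly in $\varepsilon$. Hence, uniformly in $\varepsilon$,
$$K\to K_0=(d_1-d_2)^2-2d_2^2 .$$
This limit has the sign of $d_1-(\sqrt2+1)d_2$. For fixed $\varepsilon$,
$$\Gamma\to\Gamma_0(\varepsilon)=\frac{4(d_1^2+2\varepsilon d_1d_2+d_2^2)}{1-\varepsilon^2}-d_2^2-4d^2 .$$
The fraction is strictly increasing in $\varepsilon$, and so is the one in $\Gamma$ when $g_1,g_2$ are held fixed. Therefore $\Gamma\ge\Gamma_0(\varepsilon_0)-o(1)$, uniformly for $\varepsilon\ge\varepsilon_0$. Direct computation gives
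$$2\Gamma_0(\tfrac12)-K_0=\tfrac53(d_1-d_2)^2\ge0 .$$
So $2\Gamma>K$ for all $\varepsilon\ge\varepsilon_0$ once $\gamma$ is near $1$. The assertions about partitions now follow from Theorem 2.

For the payoffs, (1) reduces in $\mathbb P_{V_1}$ to
$$\max\{\underline m_1,\ H-m_2\}\le x_1\le\min\{T_1-V_2,\ V_1-\underline s\}.$$
For $\gamma$ near $1$ we have $m_1+m_2<H$, because $d_1^2+d_2^2<d^2$. For $\varepsilon\ge1/2$ we have $\alpha\Pi\ge(g_1+g_2)^2/4$, so (6) gives
$$\alpha(V_2-m_2-s_H)\ge\frac{d^2}{8}-\frac{d_1^2}{8}-\frac{d_2^2}{16}-o(1)>0 .$$
Both estimates are uniform in $\varepsilon$, and they give the stated interval.

Finally, if $d_1=d_2$ and $\varepsilon<1/2$, then $2\Gamma_0(\varepsilon)<K_0<0$. By Theorem 2(iii), GC is stable for $\gamma$ near $1$. ∎

### C. ESM Regime

**Proof of Theorem 3.** Choose the unit of demand so that $d=1$. Multiply all worths by $\alpha_1$, and let $\gamma\to1$ with $\varepsilon$ and $\rho$ fixed. Then A.2 eventually holds, $g_i\to d_i$ and $\theta_i\to0$. In this proof the symbols denote the resulting limits. We establish only strict inequalities between the limiting worths, so they persist for $\gamma$ near $1$.

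We have $G=1/4$, $H=1/16$ and $E_i=1-hd_j\in[\varepsilon,1]$. By Lemma 1,
$$V_1=\frac{E_1^2/4+Q\tau_1^2}{\delta},\qquad V_2=\frac{E_1^2/4+Q\tau_2^2}{\delta\lambda},\qquad m_2=\rho\tau_1^2,\qquad m_1=\frac{(E_1-\kappa\tau_2)^2}{4\lambda^2}. \tag{9}$$
Expanding the definitions gives
$$N_1=\rho\delta d_2-\tfrac12\varepsilon(1-\rho)E_1,\qquad Q=2\rho\delta-\tfrac14\varepsilon^2(1-\rho)^2 .$$
Take $\varepsilon^2\ge2/3$. Then $T_1\ge V_1\ge\varepsilon^2/(4\delta)>G$, so GC is not stable. Below, $\mathcal O(h)$ denotes a term bounded by an absolute constant times $h$.

*Case A: $1-\rho>12h$.* Here $\sigma>3$, and
$$N_1<N_2\le2\delta-\tfrac12\varepsilon^2(1-\rho)<4h-6\varepsilon^2h\le0 .$$
So $\tau_1=\tau_2=0$.

*Case B: $1-\rho\le12h$.* Here $\rho$, $\lambda$, $\kappa/2$ and $E_i$ are all $1+\mathcal O(h)$. Also,
$$Q/\delta=2+\mathcal O(h),\qquad N_1/\delta=1-\sigma+\mathcal O(h),\qquad N_2/\delta=2-\sigma+\mathcal O(h).$$

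In both cases, therefore,
$$\tau_1=\tfrac14(1-\sigma)^++\mathcal O(h),\qquad \tau_2=\tfrac14(2-\sigma)^++\mathcal O(h),$$
and (9) gives
$$V_1-V_2=\frac{E_1^2}{4\lambda}+\frac Q\delta\Big(\tau_1^2-\frac{\tau_2^2}{\lambda}\Big)=\frac14+2(\tau_1^2-\tau_2^2)+\mathcal O(h). \tag{10}$$

Suppose first that $\sigma\le1$. Up to $\mathcal O(h)$,
$$V_1-V_2=\frac{2\sigma-1}{8},\qquad m_2=\frac{(1-\sigma)^2}{16},\qquad m_1=\frac{\sigma^2}{16}.$$
Since $2(T_i-\Lambda)=V_i-V_j+2m_j-H$, we obtain
$$T_1-\Lambda=\frac{2\sigma^2-1}{32}+\mathcal O(h),\qquad T_2-\Lambda=\frac{2(1-\sigma)^2-1}{32}+\mathcal O(h).$$
Take $h$ small in terms of $\eta$. Then $T_1>\Lambda>T_2$ in case (i), $\Lambda>\max\{T_1,T_2\}$ in case (ii), and $T_2>\Lambda>T_1$ in case (iii). Theorem 1 gives the three conclusions.

Suppose now that $\sigma>1$. Then $\tau_2\le1/4+\mathcal O(h)$, so (10) gives $V_1-V_2\ge1/8-\mathcal O(h)>H$. Hence $T_1>\Lambda$. By (9),
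$$V_1-T_2=\frac{\delta E_1^2}{4\lambda^2}+\frac{Q\tau_1^2}{\delta}+\tau_2\left[\frac{\kappa E_1}{2\lambda^2}-\tau_2\Big(\frac{\kappa^2}{4\lambda^2}+\frac{Q}{\delta\lambda}\Big)\right].$$
The first term is positive and the second is nonnegative. If $\tau_2>0$, we are in Case B, and the bracket equals $1-3\tau_2+\mathcal O(h)>0$. Thus $T_2<V_1\le T_1$. Since $L\ge V_1$, Theorem 1 shows that only $\mathbb P_{V_1}$ is stable. ∎

**Proof of Theorem 4.** Normalise $\sum_ld_l=1$, and call $\alpha_1$ times a worth the *scaled* worth. All limits are as $\gamma\to1$ with $\varepsilon$ fixed. Put
$$\rho_*=\max_{l\ge2}\frac{\tilde\alpha_1}{\tilde\alpha_l}<1,\qquad v(\mathbb Y)=\frac{(1-hd_{\mathbb Y})^2}{4\delta},\qquad v=\max_{l\ge2}v(\{M_l\}).$$
Then $v\ge\varepsilon^2/(4\delta)$, which is asymptotic to $1/(8h)$ as $\varepsilon\to1$. So we may take $\varepsilon$ close enough to $1$ that $\varepsilon^2\ge2/3$, $12h<1-\rho_*$, and
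$$v-\frac14>1+\max\Big\{\frac1{12h},\ \frac{2\rho_*}{1-\rho_*}\Big\},\qquad \frac{\delta v}{\lambda^2}>\frac1{16}. \tag{11}$$

*Step 1: total worths.* With one selling unit, the scaled total is at most $1/4$.

With $k\ge3$ units, put $u_{\mathbb C}=\alpha_{\mathbb C}p_{\mathbb C}$, with $u_{\mathbb C}=0$ for a unit that does not operate. Let $U=\sum u_{\mathbb C}$. For an operating unit, $D_{\mathbb C}\ge0$ implies
$$u_{\mathbb C}\le1+\frac{U-u_{\mathbb C}}{k-1},\qquad\text{and so}\qquad u_{\mathbb C}\le1+\frac Uk .$$
The demands of the operating units sum to at most $1-hU$. The total worth is at most the retail revenue. Hence the scaled total is at most
$$\Big(1+\frac Uk\Big)(1-hU)\le1+\frac1{4kh}\le1+\frac1{12h}. \tag{12}$$

With two units, let their sets of manufacturers be $\mathbb X\ni M_1$ and $\mathbb Y$. This is a two-manufacturer SC with $\rho\le\rho_*$, so Case A of the previous proof applies. There are three possibilities.

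(a) The supplier is with $\mathbb X$. For $\gamma$ near $1$ we have $N_1<0$, so $\mathbb Y$ earns exactly $0$. By (9), the scaled total tends to $v(\mathbb Y)$.

(b) The supplier is with $\mathbb Y$. By (9), the scaled worths of $\mathbb Y\cup\{S\}$ and $\mathbb X$ tend to $v(\mathbb Y)/\lambda$ and $\delta v(\mathbb Y)/\lambda^2$. Their sum is $v(\mathbb Y)(1+2\delta)/(1+\delta)^2<v$.

(c) The supplier is alone. If only one unit operates, the scaled total is at most $1/4$. Suppose both operate, and note that $g_{\mathbb X}+g_{\mathbb Y}\le1$. The condition $D_{\mathbb Y}(y)\ge0$ gives $(\alpha_{\mathbb Y}-\alpha_1)y\le2$, so $\alpha_1y\le2\rho_*/(1-\rho_*)$. The two demands sum to at most $1$. Hence the supplier's scaled worth is at most $2\rho_*/(1-\rho_*)$, and by (3) the followers' scaled worths sum to at most $1$.

In (a), $v(\mathbb Y)<v$ unless $\mathbb Y$ is a single manufacturer with the smallest market among $M_2,\dots,M_n$. So, by (11), every partition other than these particular $\mathbb P_l$ has a scaled total whose limit superior is below $v$.

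*Step 2: necessity.* Let $w^*=\max_{l\ge2}w_l$, so that $\alpha_1w^*\to v$. The coalition $\mathbb G_{-l}$ occurs in only one partition, so its pessimal worth is $w_l$. Stable payoffs are nonnegative, because all worths are. Hence a stable partition has total worth at least $w^*$.

By Step 1, for $\gamma$ near $1$ such a partition must be some $\mathbb P_l$ with $l\ge2$ and $d_l$ minimal. By (a), its total is $w_l$. So $w_l=w^*$.

*Step 3: sufficiency.* Let $l\ge2$ satisfy $w_l=w^*$. Choose a constant $\zeta$ with
$$\frac{\delta v}{\lambda^2}<\zeta<\frac{\delta v}{\lambda},$$
and note that $\zeta<1/4$. Give $x_1=\zeta/\alpha_1$ to $M_1$, give $x_S=w^*-x_1$ to $S$, and give $0$ to everyone else. By (a), this is a configuration for $\mathbb P_l$. We check every coalition $\mathbb C$, for $\gamma$ near $1$.

- If $\mathbb C\subseteq\{M_2,\dots,M_n\}$, then by (a) it earns exactly $0$ when all other agents merge. So it does not block.
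- Suppose $M_1\in\mathbb C$ and $S\notin\mathbb C$, and let all other agents merge. If $\mathbb C$ contains all manufacturers, its scaled worth tends to $1/16$. Otherwise, by (b), the limit is at most $\delta v/\lambda^2$. Both values are below $\zeta$.
- If $\mathbb C=\mathbb G_{-r}$ with $r\ge2$, then $x(\mathbb C)=w^*\ge w_r$.
- If $\mathbb C=\mathbb G_{-1}$, then $\alpha_1x(\mathbb C)\to v-\zeta>v/\lambda$. By (b), the limit of its scaled worth is at most $v/\lambda$.
- Every remaining coalition contains $S$, so it receives at least $x_S$, and $\alpha_1x_S\to v-\zeta>v-1/4$. If $\mathbb C$ is $\{S\}$ or the grand coalition, it belongs to a partition with one selling unit. Otherwise it contains a manufacturer and omits at least two, so it belongs to a partition with $k\ge3$ units. By Step 1, (11) and (12), it does not block in either case.

There are finitely many coalitions and partitions, so one threshold on $\gamma$ serves for all these comparisons. Hence $\mathbb P_l$ is stable. ∎
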